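# A Short Proof of the Lower-Bound Guessing Guarantee for Sparse Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse decision trees are central to interpretable machine learning, and the searches that optimize them depend on good lower bounds. McTavish et al. (2022) showed that these bounds can be guessed from a black box reference model. The returned tree is then no worse than any competing tree that is charged for both its own mistakes and those of the black box. However, a guess may exceed the true optimum, and their proof handles this through a long case analysis of the largest bound that each subproblem ever holds. Can that analysis be avoided? We give a short proof of the full theorem by changing the objective that the guesses are understood to bound. The same argument yields a sharper guarantee that compares the two models leaf by leaf, covers weighted and survival losses, and lets guesses be combined with similarity bounds. In short: *a guessed lower bound is a true lower bound for a different objective.*

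## 1 Introduction

A small decision tree can be read and checked by hand, but finding an optimal one is NP-hard (Hyafil and Rivest 1976). Leading exact methods combine dynamic programming with branch-and-bound (Aglin, Nijssen, and Schaus 2020; Lin et al. 2020; Demirović et al. 2022). They can spend much of their time raising lower bounds after a good tree has already been found.

McTavish et al. (2022) shorten this phase by starting each lower bound at the error of a reference model, plus the penalty for one leaf. Their main guarantee (their Theorem 4.3) limits the resulting loss of optimality, whatever order the search follows. The usual correctness argument for branch-and-bound does not apply directly, because the stored numbers need not be lower bounds on the objective.

We restore that argument with two observations. First, the guesses are true lower bounds on a *union objective*, which counts an observation as an error if either the tree or the reference model misclassifies it. Second, the rule that stops early at a leaf is the ordinary lower bound update applied to the initial guesses. There is thus only one way for a bound to rise, and checking it takes two lines. The complete proof is in Appendix A.1 and uses no outside result.

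## 2 Related Work

This paper draws on guarantees for guessed bounds and on the analysis of heuristic search.

**Guessed lower bounds.** The algorithm we study and Theorem 4.1 below are due to McTavish et al. (2022). Their proof, in their Appendix A.4, is the closest earlier work. Behrouz et al. (2022) adapt that proof to weighted samples, and Zhang et al. (2024) give the corresponding guarantee for survival trees. The expression we call the union objective already appears in the induction hypothesis of McTavish et al., evaluated at the nodes of one fixed tree. We treat it as the objective of a second optimization problem, for which every stored bound is valid. Section 4.1 compares the two arguments.

**Heuristic search.** Tree optimization can be viewed as search in an AND/OR graph (Martelli and Montanari 1973), a view developed by Sullivan, Tiwari, and Thrun (2024), Chaouki, Read, and Bifet (2025), and van der Linden, van den Bos, and Demirović (2026). It is a standard fact that dynamic programming updates, performed in any order, turn valid lower bounds into valid lower bounds (e.g., Korf 1990; Barto, Bradtke, and Singh 1995). Our induction is that standard argument, written out in full. Guarantees for heuristics that overestimate also have a long history (Harris 1974; Chakrabarti, Ghose, and DeSarkar 1987).

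Our contribution is to show that the standard argument, applied to the union objective, is all that the guessing guarantee needs.

## 3 Notation and Objectives

The training data are $\{(\tilde{\mathbf x}_i,y_i)\}_{i=1}^N$, with binary features and binary labels. Let $s_{\rm all}=\{1,\dots,N\}$. A feature $j$ splits a set $s\subseteq s_{\rm all}$ into $s_{j,0}=\{i\in s:\tilde x_{ij}=0\}$ and $s_{j,1}=\{i\in s:\tilde x_{ij}=1\}$.

A tree $t$ is either a labeled leaf, of depth 0, or a split $(j,t_0,t_1)$ that sends an observation to $t_0$ or $t_1$ according to feature $j$. Let $H_t$ be its number of leaves and $E_t\subseteq s_{\rm all}$ the set of observations it misclassifies. For a per-leaf penalty $\lambda\ge0$, its objective on $s$ is

$$R(t,s)=\frac1N|s\cap E_t|+\lambda H_t .$$

We wish to minimize $R(t,s_{\rm all})$ over trees of depth at most $d$. We allow $d=\infty$, with $\infty-1=\infty$.

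Let $ub(s)$ be the smallest objective of a single leaf on $s$, which the majority label attains. The reference model $T$ is an arbitrary classifier with error set $E_T$, and the guessed lower bound is

$$lb_{\rm guess}(s)=\frac1N|s\cap E_T|+\lambda .$$

Error counts add across a split, so every feature $j$ satisfies

$$lb_{\rm guess}(s)+\lambda=lb_{\rm guess}(s_{j,0})+lb_{\rm guess}(s_{j,1}).\tag{1}$$

## 4 Methodology

We state the algorithm and its guarantee, and then give two extensions that the main proof does not depend on. All proofs are in Appendix A.

### 4.1 Changing the Objective

A subproblem $(s,k)$ consists of a set of observations and a remaining depth. The search keeps an entry $lb(s,k)$ for each subproblem. Every entry, whether or not it is ever visited, has initial value $lb_{\rm guess}(s)$. To *close* a subproblem with a tree $t$ is to record $t$ as its solution and set $lb(s,k)\gets R(t,s)$. The steps are those of McTavish et al. (2022, Section 4.3), with their numbering.

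**Search with guessed lower bounds.** The following steps may be applied to any subproblem $(s,k)$ that is not yet closed.

- **Step 1** *(Stop at a leaf.)* If $k=0$ or $ub(s)\le lb_{\rm guess}(s)+\lambda$, close it with the majority leaf.
- **Step 2a** *(Accept a tree.)* If a tree $t$ of depth at most $k$ has been found with $R(t,s)\le lb(s,k)$, close it with $t$.
- **Step 2b** *(Update the bound.)* If $k>0$, compute
$$\min\Big\{ub(s),\ \min_j\big[lb(s_{j,0},k-1)+lb(s_{j,1},k-1)\big]\Big\},$$
and store this number in $lb(s,k)$ if it is larger than the current entry.

The original algorithm also stops at a leaf when an update reaches $ub(s)$. This is Step 2a applied to that leaf. The search returns the tree $t_{\rm guess}$ that closes the root $(s_{\rm all},d)$. We assume nothing about the order of the steps, how candidate trees are found, or which subproblems are left unexplored.

**Theorem 4.1** (Union-of-errors guarantee; McTavish et al. 2022). *For every tree $t$ of depth at most $d$,*

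$$R(t_{\rm guess},s_{\rm all})\le\frac1N\big(|E_T|+|E_t\setminus E_T|\big)+\lambda H_t .$$

That is, the objective of the returned tree is at most the *union objective* $U(t,s_{\rm all})$ of any competitor, where

$$U(t,s)=\frac1N\big|s\cap(E_T\cup E_t)\big|+\lambda H_t .\tag{2}$$

In particular, the gap to an optimal tree $t^*$ is at most $|E_T\setminus E_{t^*}|/N$.

The original proof fixes $t$, introduces the maximum of each entry over the whole execution, and bounds these maxima from the leaves of $t$ upward. It must therefore determine how each maximum arose. At a leaf, the guess may lie above or below $ub$. At an internal node, the search may have stopped at Step 1, raised the bound, or never raised it.

Our proof needs neither the maxima nor these five cases. It shows that every entry is a lower bound on $U$ at all times. This is immediate at the start, and only an increase could break it. By (1), Step 1 and Step 2b make the same kind of increase, so a single check covers both.

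### 4.2 Comparing Errors Leaf by Leaf

The proof uses just three properties of $U$: it is at least the guess, it is at least $ub$ on a leaf, and it adds across splits. Using the smallest function with these properties gives a stronger result.

We state it for a general loss. Let $R(t,s)$ be the loss of $t$ on $s$ plus $\lambda H_t$. Let $c(s)$ be the loss of the leaf that the algorithm fits to $s$, which takes the place of the majority leaf. Let $r_i$ be the loss of the reference model on observation $i$, and write $r(s)=\sum_{i\in s}r_i$. The search now uses $ub(s)=c(s)+\lambda$ and $lb_{\rm guess}(s)=r(s)+\lambda$. For a leaf $l$ of $t$, let $s_l$ be the set of observations that $t$ sends to $l$.

**Theorem 4.2** (Leafwise guarantee). *For every tree $t$ of depth at most $d$,*

$$R(t_{\rm guess},s_{\rm all})\le\sum_{\text{leaves }l\text{ of }t}\max\{c(s_l),r(s_l)\}+\lambda H_t .$$

That is, each leaf pays only for the worse of the two models on that leaf. In classification, guessing therefore loses nothing if $T$ makes no more mistakes than $t^*$ within each leaf of $t^*$, even when the mistakes fall on different observations.

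Suppose $t$ has per-observation losses $\ell_i(t)$ and $c(s_l)\le\sum_{i\in s_l}\ell_i(t)$ for each leaf. This holds if fitted leaves minimize the loss, or if the leaves of $t$ are the fitted ones. A maximum of sums is at most the sum of the maxima, so the bound is at most $\sum_i\max\{\ell_i(t),r_i\}+\lambda H_t$. This recovers the weighted guarantee of Behrouz et al. (2022, Theorem 1) and the survival guarantee of Zhang et al. (2024, Theorem 2.7).

### 4.3 Combining Guesses with Other Bounds

We return to the misclassification loss. Exact solvers have other ways to raise a bound, including the equivalent points bound and the similarity bound (Lin et al. 2020; Demirović et al. 2022). The latter transfers a bound between subproblems, so it can carry a wrong guess to a distant part of the search.

**Theorem 4.3** (Guarantee with additional bounds). *Theorem 4.1 remains true if the search may also raise the entry of an unclosed subproblem $(s,k)$ to*

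*(a) any number that is at most $R(t,s)$ for all trees $t$ of depth at most $k$, or*

*(b) $lb(s',k')-|s'\setminus s|/N$, for any subproblem $(s',k')$ with $k'\ge k$.*

That is, these rules may treat guessed bounds as though they had been proved. In (b), the set $s'$ need not occur at any node of the competing tree, so an induction over the nodes of that tree supplies no hypothesis about it.

## 5 Examples

We answer two questions with one small dataset. Take $N=8$, $d=1$, $\lambda=0$, and a single feature. The labels are $(0,0,0,1)$ where the feature is 0 and $(1,1,1,0)$ where it is 1. A single leaf has objective $1/2$. The optimal tree $t^*$ splits once and has objective $1/4$.

**Can the leafwise bound be strictly better?** Let $T$, which may use features unavailable to the tree, misclassify only the first observation in each group. The four possible prediction rules have union objectives $4/8$, $5/8$, $5/8$, and $6/8$. Theorem 4.1 thus gives $1/2$, which a single leaf already achieves. Theorem 4.2 with $t=t^*$ gives $1/4$ and certifies that the returned tree is optimal.

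**Are the bounds attained when guesses are wrong?** Let $T$ also misclassify the last observation in each group. Then $lb_{\rm guess}(s_{\rm all})=1/2$, so Step 1 returns a single leaf. Its objective, $1/2$, equals both bounds with $t=t^*$.

## 6 Conclusion

A search with guessed bounds evaluates trees under one objective and proves lower bounds for another. It stops when the two meet at the root, and the guarantee follows. To add a new bounding rule to such a search, it suffices to check that the rule is valid for the union objective.

## A Theorems and Proofs

### A.1 Proof of Theorem 4.1

**Theorem 4.1.** *For every tree $t$ of depth at most $d$, we have $R(t_{\rm guess},s_{\rm all})\le U(t,s_{\rm all})$.*

*Proof.* Definition (2) gives three facts.

- **(i)** $lb_{\rm guess}(s)\le U(t,s)$, since $U$ counts the errors of $T$ and at least one leaf.
- **(ii)** $ub(s)\le U(t,s)$ if $t$ is a leaf, since $U$ counts the errors of $t$.
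- **(iii)** $U(t,s)=U(t_0,s_{j,0})+U(t_1,s_{j,1})$ if $t=(j,t_0,t_1)$, since the split partitions both the observations and the leaves.

We show by induction on the number of steps performed that all entries satisfy

$$lb(s,k)\le U(t,s)\quad\text{for every tree $t$ of depth at most $k$.}\tag{3}$$

The initial values satisfy (3) by (i). Only a step that raises an entry can violate it, and Step 2a never raises one. So suppose Step 1 or Step 2b raises $lb(s,k)$ to $b$, and let $t$ have depth at most $k$.

Both steps have $b\le ub(s)$, so (ii) gives (3) when $t$ is a leaf. Otherwise $t=(j,t_0,t_1)$ and $k>0$. Then $b\le b_0+b_1$ for some values $b_0,b_1$ already taken by the entries $lb(s_{j,0},k-1)$ and $lb(s_{j,1},k-1)$: their current values in Step 2b, and, by (1), their initial values in Step 1. The induction hypothesis and (iii) give

$$b\le b_0+b_1\le U(t_0,s_{j,0})+U(t_1,s_{j,1})=U(t,s).$$

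This proves (3). When the root closes, its entry equals $R(t_{\rm guess},s_{\rm all})$, and (3) at the root is the theorem. ∎

### A.2 Proof of Theorem 4.2

**Theorem 4.2.** *In the setting of Section 4.2, every tree $t$ of depth at most $d$ satisfies $R(t_{\rm guess},s_{\rm all})\le\sum_l\max\{c(s_l),r(s_l)\}+\lambda H_t$.*

*Proof.* Define

$$V(t,s)=\sum_{\text{leaves }l\text{ of }t}\max\{c(s\cap s_l),\,r(s\cap s_l)\}+\lambda H_t .$$

Since $r$ is additive, (1) still holds, and $V(t,s)\ge r(s)+\lambda$, which is (i) for $V$. If $t$ is a leaf, then $V(t,s)\ge c(s)+\lambda$, which is (ii). Grouping the leaves of $(j,t_0,t_1)$ by subtree gives (iii). The proof in Appendix A.1 therefore applies with $V$ in place of $U$. ∎

### A.3 Proof of Theorem 4.3

**Theorem 4.3.** *Theorem 4.1 remains true when rules (a) and (b) of Section 4.3 are added to the search.*

*Proof.* It suffices to check that the new rules preserve (3). Let $t$ have depth at most $k$. Rule (a) stores a number that is at most $R(t,s)\le U(t,s)$. For rule (b), $t$ also has depth at most $k'$, and each observation contributes either $0$ or $1/N$ to $U$. Hence, by the induction hypothesis,

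$$lb(s',k')\le U(t,s')\le U(t,s)+\frac{|s'\setminus s|}{N},$$

so the stored number is again at most $U(t,s)$. ∎
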